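# The logarithmic cost of sketching by group structured measurements with random sign

Claude

*Autonomous unpublished manuscript*

**Abstract**

Junge and Lee showed that $m$ random samples from a suitable orbit of a finite group $G$, composed with random sign, sketch any subset of the unit sphere in $\mathbb{R}^N$ as efficiently as a Gaussian matrix, up to logarithmic factors in $m$ and $N$. We show that no choice of group or orbit removes the factor $\ln N$ when $N$ is large and $m(1+\ln|G|)\le N^{1-\gamma}$ for a fixed $\gamma>0$. For every $\omega\ge48$ there is a set of Gaussian width at most $\omega$ on which distortion $\delta<1$ requires $m\ge c\gamma\delta^{-2}\omega^2\ln N$. If $m\le c\gamma\omega^2\ln N$, then with probability at least $1-e^{-m}$ this set meets the null space for every choice of signs. In prime dimension, a partial short-time Fourier transform with a cubic phase window attains the order of the latter threshold. We also determine, up to a constant factor, the best distortion of isotropic orbits of groups of order at most $e^b$, for $2m\ln N\le b\le N/(m\ln N)$ and $\omega^2\ln(N/b)\le m$. It is a sum of two terms with different logarithms.

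**Keywords** – Restricted isometry property, sketching, Gaussian width, group orbit, lower bound. **Mathematics Subject Classification** – 46B09, 60B20, 94A20.

## 1 Introduction

The distortion of a matrix $A\in\mathbb{C}^{m\times N}$ on a subset $T$ of the unit sphere $\mathbb{S}^{N-1}\subset\mathbb{R}^N$ is

$$\Delta(A,T):=\sup_{x\in T}\left|\|Ax\|_2^2-1\right| .$$

We say that $A$ has the *restricted isometry property* (RIP) on $T$ with distortion $\delta$ if $\Delta(A,T)\le\delta$. Let $w(T):=\mathbb{E}\sup_{x\in T}\langle\xi,x\rangle$ denote the Gaussian width, where $\xi$ is a standard Gaussian vector. By Gordon's theorem [7], a normalized Gaussian matrix has RIP on $T$ with probability $0.99$ once $m\ge C\delta^{-2}\max\{1,w(T)\}^2$. The ambient dimension plays no role.

Junge and Lee [8] pursued this bound with structured operators. Let $\sigma$ be a unitary representation of a finite group $G$ on $\mathbb{C}^N$, let $\eta\in\mathbb{C}^N$ be a fixed vector, called the instrument, and let $g_1,\dots,g_m$ be independent and uniform on $G$. The *group structured measurement operator* is

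$$A:x\mapsto m^{-1/2}\big(\langle\eta,\sigma(g_j)x\rangle\big)_{j=1}^m . \tag{1}$$

The orbit is *isotropic* if $\mathbb{E}\,\sigma(g_1)^*\eta\eta^*\sigma(g_1)=\mathrm{Id}$, which forces $\|\eta\|_2=\sqrt N$. Let $D_\varepsilon$ denote the diagonal matrix of a sign vector $\varepsilon$. When $\varepsilon$ is random, it is uniform and independent of $A$. Building on [11, 17], they obtained the following result. Related upper bounds for column randomization appear in [2, 15].

**Theorem 1.1** ([8, Corollary 4.5] at a fixed failure probability)**.** *Suppose that $\sigma$ is orthogonal, the orbit is isotropic, and the unit ball of $\ell_q^N$ is $G$-invariant for $q=\ln N/\ln(N/e)$. Let $\omega\ge\max\{1,w(T)\}$ and $\delta\in(0,1)$. Then $\Delta(AD_\varepsilon,T)\le\delta$ with probability $0.99$ provided*

$$m\ge C\delta^{-2}\omega^2(1+\ln N)(1+\ln m)^5\|\eta\|_\infty^2 . \tag{2}$$

The proof passes through RIP on all sparse vectors, which is where $\ln N$ enters. One might hope that a direct argument, or a better group and instrument, would remove this factor. We show that this is impossible unless the group is very large, and we quantify how the loss decreases with $|G|$. The results are summarized below.

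### 1.1 A lower bound for every group and every instrument

Our main result, Theorem 2.1, applies to any random matrix with sufficiently few possible values. For the operator in (1) it takes the following form, with no assumption on $\sigma$ or $\eta$.

**Corollary 1.2.** *Let $0<\gamma<1$, $N^\gamma\ge224$, and $m(1+\ln|G|)\le N^{1-\gamma}$. For every $\omega\ge48$ there exists $T\subset\mathbb{S}^{N-1}$, determined by $G,\sigma,\eta,m,\omega$, such that $w(T)\le\omega$ and the following hold.*

*i) If $\delta\in(0,1)$ and $\Delta(AD_\varepsilon,T)\le\delta$ with probability at least $1/2$, then $m\ge c\gamma\delta^{-2}\omega^2\ln N$.*

*ii) If $m\le c\gamma\omega^2\ln N$, then with probability at least $1-e^{-m}$ the set $T$ meets $\ker(AD_\varepsilon)$ for every $\varepsilon$.*

In this range the whole product $\delta^{-2}\omega^2\ln N$ in (2) is therefore necessary. By ii), the logarithm remains even if one asks only that no point of $T$ be mapped to zero.

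These bounds compare with earlier work as follows. A deterministic matrix with $m<N$ rows has a null vector with $\|h\|_1^2\lesssim(1+m/\ln(eN/m))\|h\|_2^2$, by Garnaev and Gluskin [6]. Its sign changes form a set as in ii), so we regard that case as known. The argument fails for random $A$: the set $T$ is fixed before $A$ is drawn, and the set of all such unit vectors already has squared width of order at least $m$. We instead find null vectors whose large part lies on a support chosen in advance, and whose remainder is spread so thinly that its dependence on $A$ adds little width.

For the subsampled Hadamard transform, the examples of Tropp [19] and Błasiok et al. [3] give a loss of order $\ln\omega$, using subgroups of $\mathbb{F}_2^n$. The general lower bounds of Nelson and Nguyen [16] and Larsen and Nelson [12] give $\delta^{-2}\omega^2$ with no further factor. The loss in Corollary 1.2 also occurs for operators that satisfy the Johnson–Lindenstrauss lemma with the optimal number of rows (Remark 4.3).

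### 1.2 Dependence on the order of the group

Corollary 1.2 says nothing once $m\ln|G|$ exceeds $N$. A second obstruction, given in Theorem 3.1, persists until $\ln|G|$ or $m$ is proportional to $N$. The two obstructions together determine the optimal distortion over a range of group orders.

**Corollary 1.3.** *Let $N$ exceed a numerical constant, and suppose that*

$$2m\ln N\le b\le\frac{N}{m\ln N},\qquad \omega\ge48,\qquad \omega^2\ln(N/b)\le m .$$

*Let $\delta_*$ be the infimum of all $\delta$ for which some isotropic orbit of a group with $\ln|G|\le b$ satisfies $\mathbb{P}\{\Delta(AD_\varepsilon,T)\le\delta\}\ge0.99$ for every $T\subset\mathbb{S}^{N-1}$ with $w(T)\le\omega$. Then*

$$\delta_*\asymp\omega\sqrt{\frac1m\ln\frac{N}{mb}}+\frac{\omega^2}{m}\ln\frac Nb .$$

The first logarithm involves the randomness of the whole matrix, and the second that of one row. The upper bound is attained by a group of diagonal sign matrices.

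### 1.3 Partial discrete short-time Fourier transform

The threshold in Corollary 1.2 ii) is attained by a group of polynomial order. For prime $N\ge5$, Theorem 4.1 shows that the partial discrete short-time Fourier transform (DSTFT) with a cubic phase window and random sign is bounded below on $T$ once $m\ge C\omega^2\ln N$. This is a one-sided estimate. We do not determine which power of $\ln m$, if any, two-sided RIP requires for groups of polynomial order.

### 1.4 Notation

We write $c,C,C_1$ for positive numerical constants. The relation $x\lesssim y$ means $x\le Cy$, and $x\asymp y$ means that it holds in both directions. The unit ball of $\ell_q^N$ is $B_q^N$. For an index set $S$, the restriction of a vector is $x_S$, the column submatrix is $M_S$, and the indicator vector is $1_S$. Signals are real, and $\ker A$ denotes the null space in $\mathbb{R}^N$.

## 2 Sketching by finitely many matrices with random sign

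The following theorem uses only the number of values that the random matrix can take.

**Theorem 2.1.** *Let $A$ be a random matrix in $\mathbb{C}^{m\times N}$ taking at most $e^B$ values. Suppose that $N\ge224(B+m)$, and put $L=\ln(N/(B+m))$. For every $\omega\ge48$ there exists a finite set $T\subset\mathbb{S}^{N-1}$ with $w(T)\le\omega$ such that, with probability at least $1-e^{-m}$,*

$$\Delta(AD_\varepsilon,T)\ge\min\left\{1,\ 2^{-14}\omega\sqrt{L/m}\right\}\quad\text{for all }\varepsilon\in\{\pm1\}^N . \tag{3}$$

*If $m\le2^{-28}\omega^2L$, then on the same event $T$ meets $\ker(AD_\varepsilon)$ for all $\varepsilon$.*

We first record two estimates of Gaussian width. For $p>0$, let

$$P_p:=B_1^N\cap p^{-1/2}B_2^N .$$

The $\ell_1$ constraint controls the cost of sign changes, and the $\ell_2$ constraint controls the cost of taking a union.

**Lemma 2.2.** *i) If $Y_0\subset P_p$ has at most $e^p$ elements, then $Y=\{D_\varepsilon y: y\in Y_0,\ \varepsilon\in\{\pm1\}^N\}$ satisfies $w(Y)\le3$.*

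*ii) If $x_0\in\mathbb{S}^{N-1}$ and $Y=-Y\subset\frac12B_2^N$, then*

$$T(x_0,Y):=\left\{\frac{x_0+y}{\|x_0+y\|_2}: y\in Y\cup\{0\}\right\}$$

*has Gaussian width at most $4w(Y)$.*

*Proof.* For $y\in P_p$, the function $\xi\mapsto\sum_i|\xi_i||y_i|$ has mean at most $1$ and Lipschitz constant at most $p^{-1/2}$. By Gaussian concentration, the expected maximum of $e^p$ such functions is at most $1+\sqrt2$. This proves i).

For ii), the number $\rho=1/\|x_0+y\|_2$ satisfies $\rho\le2$ and $|\rho-1|\le2\|y\|_2$. Hence

$$\langle\xi,\rho(x_0+y)\rangle\le\langle\xi,x_0\rangle+2\|y\|_2|\langle\xi,x_0\rangle|+2|\langle\xi,y\rangle| .$$

Take the supremum and the expectation, and use $\|y\|_2\,\mathbb{E}|\langle\xi,x_0\rangle|=\mathbb{E}|\langle\xi,y\rangle|\le w(Y)$. □

The null vectors will be obtained by duality from the failure of the following property. Throughout this section, $\kappa=1/12$.

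**Definition 2.3** (Isolated support)**.** *Given $p>0$, a subspace $V\subset\mathbb{R}^N$ isolates $S\subset\{1,\dots,N\}$ if some $v\in V$ satisfies*

$$\sum_{i\in S}(|v_i|-1)^2\le\kappa^2|S|\quad\text{and}\quad\sum_{i\notin S}(|v_i|-\kappa)_+^2\le\kappa^2p . \tag{4}$$

**Lemma 2.4.** *Let $s,q$ be integers with $1\le s\le p$ and $16\le q\le N/p$. If $\dim V\le n$, then $V$ isolates a uniformly random set of size $s$ with probability at most $2\cdot25^nq^{-s/4}$.*

We prove Lemma 2.4 at the end of this section.

*Proof of Theorem 2.1.* Set

$$p=14(B+m),\qquad q=\lfloor N/p\rfloor,\qquad s=\lceil36m/\ln q\rceil .$$

Then $q\ge16$ and $s\le14m\le p$. Since $e^L<14(q+1)\le q^2$, we also have $\ln q\ge L/2$.

The subspace $V_A=(\ker A)^\perp\subset\mathbb{R}^N$ has dimension at most $2m$. By Lemma 2.4 and Fubini's theorem, there is a deterministic set $S$ of size $s$ such that

$$\mathbb{P}\{V_A\text{ isolates }S\}\le2\cdot25^{2m}e^{-9m}\le e^{-m} .$$

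Fix this $S$ and put $x_0=s^{-1/2}1_S$. Call a value of $A$ *regular* if $V_A$ does not isolate $S$.

We claim that for every regular $A$ and every $\varepsilon$ there is $h\in\ker A$ with

$$\|h_S\|_2\le1,\qquad h_{S^c}\in\sqrt s\,P_p,\qquad\langle h,D_\varepsilon x_0\rangle\ge\kappa . \tag{5}$$

The support function of $P_p$ is

$$\psi(v)=\min\left\{\|v'\|_\infty+p^{-1/2}\|v''\|_2: v=v'+v''\right\} .$$

By the Hahn–Banach theorem, the maximum of $\langle h,D_\varepsilon x_0\rangle$ over all $h\in\ker A$ obeying the first two conditions in (5) equals

$$\min_{u\in V_A}\left\{\|s^{-1/2}\varepsilon_S-u_S\|_2+\sqrt s\,\psi(u_{S^c})\right\} .$$

If this minimum were at most $\kappa$, then $v=\sqrt s\,u$ would satisfy $\|\varepsilon_S-v_S\|_2\le\kappa\sqrt s$ and $\psi(v_{S^c})\le\kappa$. These inequalities imply (4), contrary to regularity. This proves the claim.

The conditions in (5) depend on $\varepsilon$ only through $\varepsilon_S$. Choose one vector $h$ for each pair $(A,\varepsilon_S)$ with $A$ regular, and let $H$ consist of all sign changes of the chosen vectors. There are at most $e^B2^s\le e^p$ pairs. Lemma 2.2 i) and (5) give

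$$w(H)\le\mathbb{E}\|\xi_S\|_2+3\sqrt s\le4\sqrt s,\qquad\kappa\le\|h\|_2\le\sqrt2\quad(h\in H) . \tag{6}$$

For every regular $A$ and every $\varepsilon$, the vector $h'=D_\varepsilon h$ belongs to $H$ and satisfies

$$AD_\varepsilon h'=0,\qquad\langle h',x_0\rangle\ge\kappa . \tag{7}$$

We distinguish two cases.

**Case 1:** $\omega\ge48\sqrt s$. Let $T=\{h/\|h\|_2:h\in H\}$. Since $H$ is symmetric, (6) gives $w(T)\le w(H)/\kappa\le\omega$. By (7), $T$ meets $\ker(AD_\varepsilon)$, and so the distortion is at least $1$.

**Case 2:** $\omega<48\sqrt s$. Then $s\ge2$, which implies

$$s\le72m/\ln q\le144m/L . \tag{8}$$

Put $t=\omega/(192\sqrt s)<1/4$ and $T=T(x_0,tH)$. By Lemma 2.2 ii), $w(T)\le16t\sqrt s\le\omega$. The vectors $x_\pm=x_0\pm th'$ have the same image under $AD_\varepsilon$, and their normalizations lie in $T$. Hence $\Delta=\Delta(AD_\varepsilon,T)$ satisfies $(1-\Delta)\|x_+\|_2^2\le(1+\Delta)\|x_-\|_2^2$. It follows that

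$$\Delta\ge\frac{\|x_+\|_2^2-\|x_-\|_2^2}{\|x_+\|_2^2+\|x_-\|_2^2}\ge\frac{4t\kappa}{2+4t^2}\ge\frac t7\ge2^{-14}\omega\sqrt{L/m} ,$$

where the last step uses (8). This proves (3).

Finally, in Case 2 we have $\omega^2L<576^2m$ by (8). Therefore $m\le2^{-28}\omega^2L$ forces Case 1, which gives the last assertion. □

*Proof of Corollary 1.2.* The operator in (1) takes at most $|G|^m$ values. Apply Theorem 2.1 with $B=m\ln|G|$, so that $L\ge\gamma\ln N$. This gives ii). Since $e^{-m}<1/2$, the event in i) intersects the event in (3), and i) follows. □

**Remark 2.5.** The same bounds hold for the generalized sparsity models of [8], in which $x$ is $(K,s)$-sparse if $x\in\sqrt s\|x\|_2K$. Given any $s\ge1$ and the set $T$ of Corollary 1.2, take

$$K=s^{-1/2}\operatorname{conv}\big(T\cup(-T)\cup N^{-1/2}B_2^N\big) .$$

Every point of $T$ is $(K,s)$-sparse, and $\sqrt s\,w(K)\le2\omega+2$. If $\sigma$ is orthogonal and $\omega^2\ge\ln|G|$, we may first replace $T$ by $\bigcup_g\sigma(g)T$. Then $K$ is $G$-invariant, and Gaussian concentration gives $\sqrt s\,w(K)\le4\omega$. In the range of Corollary 1.2, a factor $\ln N$ is therefore also needed in [8, Corollaries 1.6 and 4.6].

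It remains to prove Lemma 2.4. The volume comparison below is the one used for Gelfand widths in [5]. It cannot be applied directly, because for $p\gg s$ the error allowed outside $S$ is much larger than $\|1_S\|_2$. We first reduce that error by passing to a random set of coordinates, in the manner of the double sampling argument of Vapnik and Chervonenkis [20].

*Proof of Lemma 2.4.* For each isolated set $S$, fix a vector $v^S\in V$ satisfying (4). Fill an $s\times q$ array with distinct indices from $\{1,\dots,N\}$, uniformly at random. This is possible because $sq\le N$. Let $U$ be the set of its entries. Form $S$ by choosing one entry from each row, uniformly and independently. Then $S$ is a uniform set of size $s$.

Given $S$, each index outside $S$ belongs to $U$ with probability

$$\frac{s(q-1)}{N-s}\le\frac{sq}{N}\le\frac sp .$$

If $S$ is isolated, Markov's inequality therefore shows that

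$$\sum_{i\in U\setminus S}(|v^S_i|-\kappa)_+^2\le2\kappa^2s \tag{9}$$

with conditional probability at least $1/2$. Call $S$ *visible* in the array if it is isolated and (9) holds. It suffices to show that, for each fixed array, $S$ is visible with probability at most $25^nq^{-s/4}$.

Let $\|\cdot\|_*$ be the norm on $\mathbb{R}^U$ with unit ball $B_\infty^U+\sqrt sB_2^U$. It is monotone in the absolute values of the coordinates, and $\|1_S\|_*\le1/2$. For visible $S$, (4) and (9) give

$$\big\||v^S_U|-1_S\big\|_*\le2\kappa .$$

In particular $v^S_U$ lies in the unit ball of a subspace of dimension at most $n$, namely the restriction of $V$ to $U$. This ball has a $\kappa$-net of size at most $(1+2/\kappa)^n=25^n$.

Suppose that two visible sets $S,S'$ are assigned the same net point. Then $\|1_S-1_{S'}\|_*\le6\kappa=1/2$, so that $1_S-1_{S'}=u+u'$ with $\|u\|_\infty\le1/2$ and $\|u'\|_2\le\sqrt s/2$. If $S$ and $S'$ differ in $d$ rows, then $|u'_i|\ge1/2$ at $2d$ coordinates. Hence $d\le s/2$.

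Each net point thus accounts for at most $2^sq^{s/2}$ of the $q^s$ choices of $S$. The probability of visibility is at most $25^n2^sq^{-s/2}\le25^nq^{-s/4}$, since $q\ge16$. □

## 3 Lower bound for groups of large order

The set in Theorem 2.1 contains vectors adapted to each possible matrix. A lower bound with weaker dependence on $\delta$ is obtained by adapting to only a few rows. The next theorem applies to every isotropic orbit with $\ln|G|\le b$, however the group elements are selected.

**Theorem 3.1.** *Let $\Omega\subset\mathbb{C}^N$ consist of at most $e^b$ vectors of norm $\sqrt N$, and suppose that $L=\ln(N/(b+m))\ge6$. For every $\omega\ge1$ there exists a finite set $T\subset\mathbb{S}^{N-1}$ with $w(T)\le\omega$ such that*

$$\Delta(AD_\varepsilon,T)\ge c\min\{1,\ \omega^2L/m\}$$

*for every $\varepsilon$ and every $m\times N$ matrix $A$ whose rows lie in $m^{-1/2}\Omega$.*

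*Proof.* Put $d=\min\{m,\lfloor L/6\rfloor\}$ and $p=db+16m$. Then

$$25^dp\le400^d(b+m)\le e^{6d}(b+m)\le N .$$

Let $M$ consist of the first $d$ rows of $\sqrt mA$, and regard its columns $M_i$ as vectors in $\mathbb{R}^{2d}$. Their squared norms sum to $dN$. Those with $\|M_i\|_2^2\ge d/2$ contribute at least half of this sum.

Assign the direction of each such column to a point of a $1/2$-net of $\mathbb{S}^{2d-1}$ of size at most $25^d$. By the pigeonhole principle, there are a unit vector $\theta$ and a set $I$ of these columns such that

$$\langle\theta,M_i\rangle\ge\tfrac12\|M_i\|_2\quad(i\in I),\qquad\mu:=\sum_{i\in I}\|M_i\|_2^2\ge\frac{dN}{2\cdot25^d}\ge\frac{dp}2 .$$

Define $y_i=\sqrt{d/2}\,\|M_i\|_2/\mu$ for $i\in I$, and $y_i=0$ otherwise. Then $\|y\|_1\le1$ and $\|y\|_2^2=d/(2\mu)\le1/p$, so $y\in P_p$. Moreover $\langle\theta,My\rangle\ge\frac12\sqrt{d/2}$. Consequently

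$$\|Ay\|_2^2-\|y\|_2^2\ge\frac d{8m}-\frac1{16m}\ge\frac d{16m} . \tag{10}$$

There are at most $e^{db}\le e^p$ possible matrices $M$. Choose one $y$ for each, and let $Y$ consist of all their sign changes. Fix a unit vector $x_0$ and put $t=\min\{\omega/12,\,2\sqrt m\}$. Then $tY\subset\frac12B_2^N$, and Lemma 2.2 shows that $T=T(x_0,tY)$ has width at most $12t\le\omega$.

Let $Q(x)=\|AD_\varepsilon x\|_2^2-\|x\|_2^2$ and $y'=tD_\varepsilon y$. By (10) and the parallelogram identity,

$$\frac{t^2d}{8m}\le2Q(y')=Q(x_0+y')+Q(x_0-y')-2Q(x_0)\le\tfrac92\Delta(AD_\varepsilon,T) .$$

The assertion follows from the definition of $t$, since $d\ge1$ and $d\ge\min\{m,L/12\}$. □

## 4 Group structured measurements attaining the lower bounds

### 4.1 Partial DSTFT with a cubic phase window

As in [8, Section 2], the DSTFT of $x$ with window $\eta$ is

$$c_x(t,k)=\sum_{l\in\mathbb{Z}_N}x[l]\,\eta[l-t]\,e^{-2\pi\mathrm{i}kl/N},\qquad(t,k)\in\mathbb{Z}_N^2 .$$

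Up to unimodular factors, these are measurements along an orbit of the Heisenberg group of order $N^3$. We use Alltop's complex window $\eta[l]=e^{2\pi\mathrm{i}l^3/N}$ [1]. Its fourth moment bound below is known [9], and the rest of the proof is a variant of the small-ball method [10].

**Theorem 4.1.** *Let $N\ge5$ be prime and $Ax=m^{-1/2}(c_x(t_j,k_j))_{j=1}^m$, where $\eta$ is Alltop's window and the pairs $(t_j,k_j)$ are independent and uniform. Let $T\subset\mathbb{S}^{N-1}$ and $\omega\ge\max\{1,w(T)\}$. Then $\inf_{x\in T}\|AD_\varepsilon x\|_2\ge1/3$ with probability at least $0.99$ provided $m\ge C\omega^2\ln N$.*

By Corollary 1.2 ii), this order is optimal for $48\le\omega\le N^{1/4}$ and large $N$, and no other fixed window improves it.

*Proof.* Let $\|x\|_2=1$. Averaging over $k$ gives $\mathbb{E}|c_x|^2=1$. In the expansion of $\mathbb{E}|c_x|^4$, the average over $k$ forces $l_1+l_2=l_3+l_4$. The average over $t$ then forces $l_1^2+l_2^2=l_3^2+l_4^2$. In the field $\mathbb{Z}_N$ these equations imply $\{l_1,l_2\}=\{l_3,l_4\}$. Thus $\mathbb{E}|c_x|^4\le2$, and Hölder's inequality gives $\mathbb{E}|c_x|\ge1/\sqrt2$.

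Put $\phi(z)=|\operatorname{Re}z|+|\operatorname{Im}z|$, so that $|z|\le\phi(z)\le\sqrt2|z|$, and let

$$R=\sup_{x\in T}\Big|\frac1m\sum_{j=1}^m\phi\big(c_{D_\varepsilon x}(t_j,k_j)\big)-\mathbb{E}_{t,k}\,\phi\big(c_{D_\varepsilon x}(t,k)\big)\Big| .$$

By the Cauchy–Schwarz inequality, $\|AD_\varepsilon x\|_2\ge1/2-R/\sqrt2$ on $T$.

Let $Z_1$ and $Z_2$ be the real and imaginary parts of the sum of the rows of $\sqrt mA$, taken with new independent random signs. Symmetrization and contraction [13, Lemma 6.3 and Theorem 4.12], applied conditionally on $\varepsilon$, give

$$\mathbb{E}R\lesssim\frac1m\sum_{a=1}^2\mathbb{E}\sup_{x\in T}|\langle Z_a,D_\varepsilon x\rangle| .$$

Conditionally on $Z_a$, the contraction principle [13, Theorem 4.4] and comparison with Gaussian variables bound the expected supremum by $C\omega\|Z_a\|_\infty$. The entries of $\sqrt mA$ have modulus one, so $\mathbb{E}\|Z_a\|_\infty\le\sqrt{2m\ln(2N)}$. Hence $\mathbb{E}R\lesssim\omega\sqrt{\ln N/m}$, and Markov's inequality completes the proof. □

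### 4.2 Groups of diagonal sign matrices

The next construction gives a two-sided estimate in which both logarithms appear.

**Theorem 4.2.** *Let $\max\{m,4\}\le k\le N$. There is a group $G$ of diagonal sign matrices, with $\ln|G|\le k\ln(eN/k)+1$, for which the orbit of $\eta=(1,\dots,1)$ is isotropic and the following holds. If $T\subset\mathbb{S}^{N-1}$ and $\max\{1,w(T)\}\le\omega\le\sqrt m$, then with probability at least $0.99$*

$$\Delta(AD_\varepsilon,T)\lesssim\omega\sqrt{\frac{L_1}m}+\frac{\omega^2L_2}m,\qquad L_1=\ln\Big(e+\frac N{mk}\Big),\quad L_2=\ln\frac{eN}k .$$

The proof combines limited independence as in [4], the splitting of a vector by coordinate size from [11], and Mendelson's separation of large and moderate measurements in chaining [14].

*Proof.* Let $r=\lceil k\log_2(eN/k)\rceil$. Following the Gilbert–Varshamov argument, choose $a_1,\dots,a_N\in\mathbb{F}_2^r$ successively, each outside the set of sums of at most $k-1$ earlier vectors. Fewer than $(eN/k)^k\le2^r$ vectors are excluded at each step. Any $k$ of the chosen vectors are linearly independent.

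Let $G$ consist of the matrices $\operatorname{diag}((-1)^{g\cdot a_i})_{i\le N}$ for $g\in\mathbb{F}_2^r$. Then any $k$ columns of $M=\sqrt mA$ consist of independent signs. In particular, the orbit is isotropic. Write $W=MD_\varepsilon$.

We establish three estimates for fixed $u,v\in\mathbb{R}^N$ and then combine them by chaining.

**Step 1: Small deviations.** For $1\le p\le k$ and fixed $I\subset\{1,\dots,m\}$, with probability at least $1-e^{-12p}$,

$$\Big|\sum_{j\in I}\big((Wu)_j(Wv)_j-\langle u,v\rangle\big)\Big|\lesssim\big(\sqrt{|I|p}+p\big)\|u\|_2\|v\|_2 . \tag{11}$$

To see this, condition on $\varepsilon$ and take the even integer $\ell=2\max\{1,\lfloor p/4\rfloor\}$. Then $p/4\le\ell\le2p$ and $2\ell\le k$. The $\ell$th moment of the sum involves at most $k$ entries of each row at a time, so it equals the moment for fully independent signs. Bernstein's inequality bounds the $L_\ell$ norm by $C(\sqrt{|I|\ell}+\ell)\|u\|_2\|v\|_2$. Markov's inequality at $e^{48}$ times this bound gives (11).

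**Step 2: Few large measurements.** For $p\ge m$, with probability at least $1-e^{-10p}$, there is a set $I$ such that

$$|I|\le p/k,\qquad\|(Wu)_{I^c}\|_2\lesssim\sqrt p\,\|u\|_2 . \tag{12}$$

Let $\|u\|_2=1$ and condition on $\varepsilon$. The variables $Y_j=(Wu)_j^2$ are independent. By (11), $\mathbb{P}\{Y_j>C_1\tau\}\le e^{-12\tau}$ for $1\le\tau\le k$. Take $I=\{j:Y_j>C_1k\}$. Since $m\le k$,

$$\mathbb{P}\{|I|>p/k\}\le(me^{-12k})^{\lfloor p/k\rfloor+1}\le e^{-11p} .$$

The same tail bound gives $\mathbb{E}\exp(Y_j1_{\{j\notin I\}}/C_1)\le3$. Hence $\sum_{j\notin I}Y_j>15C_1p$ has probability at most $3^me^{-15p}\le e^{-13p}$. This proves (12).

**Step 3: Large deviations.** For integers $p\ge k$, let $\rho_p$ be the largest operator norm of $M_J$ over $|J|\le p$. We show that, outside an event of probability $10^{-6}$,

$$\rho_p^2\lesssim p\ln(e+N/p)\quad\text{for all }p\ge k . \tag{13}$$

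Fix a unit vector $\theta\in\mathbb{R}^m$ and $k\le p\le N$. The coordinates of $z=M^\top\theta$ are $k$-wise independent and satisfy $\mathbb{E}e^{z_i^2/4}\le\sqrt2$. The arithmetic–geometric mean inequality over the $k$-element subsets of $J$ gives

$$\mathbb{E}\max_{|J|=p}\exp\Big(\frac k{4p}\sum_{i\in J}z_i^2\Big)\le\binom pk^{-1}\sum_{|J'|=k}\mathbb{E}\prod_{i\in J'}e^{z_i^2/4}\le\Big(\frac{\sqrt2\,eN}p\Big)^k .$$

Take a $1/2$-net of $\mathbb{S}^{m-1}$ with at most $5^k$ points. The probability that $\max_{|J|=p}\|z_J\|_2^2>28p\ln(eN/p)$ for some net point is at most

$$(5\sqrt2\,e^{-6})^k(p/N)^{6k}\le10^{-7}p/N .$$

Passing from the net to the sphere costs a factor $2$ in the norm. A union bound over the values $p=\lfloor N/2^j\rfloor\ge k$, together with the monotonicity of $\rho_p$, proves (13).

Now fix $M$ satisfying (13). For $p\ge k$, with probability at least $1-e^{-10p}$ over $\varepsilon$,

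$$\|Wu\|_2\lesssim\sqrt{p\ln(e+N/p)}\,\|u\|_2 . \tag{14}$$

Indeed, let $\|u\|_2=1$ and write $u=u'+u''$, where $u'$ retains the $p$ coordinates of largest magnitude. Then $\|Wu'\|_2\le\rho_p$. The weights $(u''_i)^2$ are at most $1/p$ and sum to at most $1$. The linear map $\varepsilon\mapsto MD_\varepsilon u''$ therefore has operator norm at most $\rho_p/\sqrt p$, and $\mathbb{E}_\varepsilon\|MD_\varepsilon u''\|_2^2\le m$. Concentration for Rademacher sums [13, Theorem 4.7] gives $\|Wu''\|_2\lesssim\sqrt m+\rho_p$ with the stated probability. Since $m\le p$, (14) follows.

**Step 4: Chaining.** By approximation we may assume that $T$ is finite. The majorizing measure theorem [18] provides maps $\pi_n:T\to T$ with at most $2^{2^n}$ values, with $\pi_0$ constant and $\pi_n$ eventually the identity, such that $u_n=\pi_nx-\pi_{n-1}x$ satisfies

$$\sum_{n\ge1}2^{n/2}\|u_n\|_2\lesssim\omega\quad\text{for all }x\in T . \tag{15}$$

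At level $p=2^n$ there are at most $4^p$ pairs $(\pi_nx,\pi_{n-1}x)$. We impose the following estimates for all of them, using only $u=v=\pi_0x$ when $n=0$.

- If $p\le m$, we use (11) for all $m$ rows, with $u=u_n$ and $v=\pi_nx+\pi_{n-1}x$.
- If $p\le m$, we also use (11) with $u=v\in\{u_n,\pi_nx\}$, for every $I$ with $|I|\ln(em/|I|)\le p$. There are at most $e^p$ such sets.
- If $p>m$, we use (12) for $u_n$, and also (14) when $p\ge k$.

The total failure probability is at most $10^{-6}+\sum_{p=1,2,4,\dots}3(4e)^pe^{-10p}<0.01$.

Choose $n_0$ with $2^{n_0}\le m<2^{n_0+1}$, and put $f=W\pi_{n_0}x$. Telescoping and (15) give

$$\big|\|f\|_2^2-m\big|\lesssim\omega\sqrt m,\qquad\|f\|_2\lesssim\sqrt m . \tag{16}$$

For every nonempty $I$ we also have

$$\|f_I\|_2\lesssim\sqrt{|I|\ln(em/|I|)}+\omega . \tag{17}$$

To see this, start the telescoping sum at the least $n$ with $2^n\ge|I|\ln(em/|I|)$. If that $n$ exceeds $n_0$, use (16) instead.

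By (12), (14) and (15), the remainder satisfies $\|Wx-f\|_2\lesssim\omega\sqrt{L_2}$. It remains to estimate its inner product with $f$. Let $p=2^n>m$ and $\varphi=\min\{1,p/(mk)\}$. The set $I$ given by (12) for $u_n$ has at most $\varphi m$ elements, and it is empty if $p<k$. Splitting the inner product over $I^c$ and $I$, we obtain

$$|\langle f,Wu_n\rangle|\lesssim\sqrt p\,\|u_n\|_2\Big(\sqrt m+\sqrt{m\varphi\ln(e/\varphi)\ln(e+N/p)}+\omega\sqrt{L_2}\Big) .$$

Since $\ln(e+N/p)\le L_1+\ln(1/\varphi)$, the middle term is at most $C\sqrt{mL_1}$. Summing over $n>n_0$ and using (16) yields

$$\big|\|Wx\|_2^2-m\big|\lesssim\omega\sqrt{mL_1}+\omega^2L_2\quad\text{for all }x\in T .$$

Division by $m$ completes the proof. □

**Remark 4.3.** By (11), this operator has distortion at most $C\sqrt{\ln|T|/m}$ with probability $0.99$ on every finite set with $1\le\ln|T|\le m$. It therefore satisfies the Johnson–Lindenstrauss lemma at the Gaussian rate. For $k=m\le N^{1/3}$ and large $N$, Corollary 1.2 nevertheless applies to it. The loss of $\ln N$ arises when cardinality is replaced by Gaussian width.

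*Proof of Corollary 1.3.* For the lower bound, apply Theorem 2.1 with $B=mb$ and Theorem 3.1 with the given $b$. Their hypotheses hold for large $N$ because $N/(mb)\ge\ln N$. Their logarithms are comparable to $\ln(N/(mb))$ and $\ln(N/b)$, respectively. Both terms in the asserted formula are at most $1$, so $\delta_*$ is bounded below by a constant multiple of each.

For the upper bound, apply Theorem 4.2 with $k=\lfloor(b-1)/\ln N\rfloor$. Then $\max\{m,4\}\le k\le N$, $k\ge b/(2\ln N)$, and $\ln|G|\le k\ln N+1\le b$. Using $N/(mb)\ge\ln N$ again, we obtain

$$\frac N{mk}\le2\Big(\frac N{mb}\Big)^2,\qquad\frac Nk\le2\Big(\frac Nb\Big)^2 .$$

Thus $L_1\lesssim\ln(N/(mb))$ and $L_2\lesssim\ln(N/b)$, as required. □
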